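# RATES OF REDUCTION FOR SEMIANALYTIC MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax problem is reducible if the maximization can be restricted to a finite set without changing the optimal value. For continuous semianalytic problems on compact sets, with no convexity or nondegeneracy assumption, we classify the growth of the least number $N(\varepsilon)$ of points that preserve the value to within $\varepsilon$. If the problem is not reducible, then either $N(\varepsilon)$ lies between two positive powers of $1/\varepsilon$, or it equals $(\log 1/\varepsilon)^{\kappa+o(1)}$, or it equals $(\log\log 1/\varepsilon)^{\kappa+o(1)}$. The exponents that occur are exactly the positive rationals on the logarithmic scale and the rationals $\kappa\ge1$ on the doubly logarithmic scale.

**Key words.** minimax, reducibility, duality gap, discretization, semianalytic sets

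**AMS subject classifications.** 90C47, 90C34, 32B20, 03C64

## 1. Introduction

Hager and Presler [10] call a minimax problem reducible when finitely many values of the maximizing variable determine its optimal value. They design a dual algorithm that searches for these values, and they ask how often such values exist. Convex problems in finite dimensions are reducible under mild hypotheses [7], [10], [13], but a nonconvex quadratic need not be. We determine how close an irreducible problem can come to being reducible when the sets are compact and the data are continuous and semianalytic. Section 2 states the result: there are four types of behavior, and the two types between finite termination and algebraic convergence are governed by rational exponents. After some preparation in § 3, reducibility is characterized in § 4. Section 5 treats piecewise linear problems. In § 6 we show that, unless convergence is algebraic, taking logarithms turns a semianalytic problem into finitely many piecewise linear ones. Doing this twice proves the classification. Section 7 realizes every admissible exponent.

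Earlier estimates for nonconvex problems bound the error of a mesh [14] or the length of the exchange method [5], [12]. The closest work is that of Turan, Jäschke and Kannan [15], who optimize the discretization points and obtain an algebraic upper bound for Lipschitz data. Our bounds are two-sided and hold for each individual problem. Logarithmic and doubly logarithmic counts also occur when a set is covered by analytic charts [4], [6]. There the charts can be constructed, whereas our covering sets are prescribed by the cost.

## 2. The four rates

Let $X\subset R^n$ and $Y\subset R^m$ be nonempty and compact, let $f:X\times Y\to R$ be continuous, and put
$$\rho^*=\min_{x\in X}\max_{y\in Y}f(x,y),\qquad \Delta_k=\rho^*-\max_{S\subset Y,\ 1\le|S|\le k}\ \min_{x\in X}\max_{y\in S}f(x,y).$$
The problem is *reducible* if $\Delta_k=0$ for some $k$.

The number $\Delta_k$ is also a duality gap. The augmented Lagrangian of [10] is
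$$\mathbf L(\lambda,S,x)=\min_{\rho\in R,\ z\ge0}\Big\{\rho+\sum_{y\in S}\big[\lambda_y(f(x,y)+z_y-\rho)+r(f(x,y)+z_y-\rho)^2\big]\Big\}.$$
It never exceeds $\max_{y\in S}f(x,y)$, and for $\lambda=0$ it is within $1/(4r)$ of this maximum. Hence $\Delta_k$ is the infimum of the duality gaps over all penalties and all multipliers on at most $k$ points.

Let $N(\varepsilon)$ be the least $k$ with $\Delta_k\le\varepsilon$, and set $g=\max\{0,\rho^*-f\}$. Then $\min_y g(x,y)=0$ for each $x$, and $N(\varepsilon)$ is the least size of a set $S\subset Y$ such that
$$\min_{y\in S}g(x,y)\le\varepsilon\quad\text{for every }x\in X.\tag{2.1}$$

A subset of a Euclidean space is *semianalytic* if, near each point of the space, membership is decided by the signs of finitely many real analytic functions. We call the problem *semianalytic* if the set $\{(x,y,t)\in X\times Y\times R:t\le f(x,y)\}$ is semianalytic. This covers all semialgebraic data. It also covers a cost that is analytic near $X\times Y$ when $X$ and $Y$ are semianalytic.

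Throughout, $L=\log(1/\varepsilon)$ and $d=\min\{\dim X,\dim Y\}$. The letters $c,C$ denote positive constants depending on the problem, and estimates are asserted for small $\varepsilon$.

**THEOREM 2.1.** *For a semianalytic problem, exactly one of the following holds.*

(i) *The problem is reducible.*

(ii) *There is a rational $\kappa\ge1$ such that $\log N(\varepsilon)=\kappa\log\log L+O(\log\log\log L)$.*

(iii) *There is a rational $\kappa\in(0,d]$ such that $\log N(\varepsilon)=\kappa\log L+O(\log\log L)$.*

(iv) *$\varepsilon^{-c}\le N(\varepsilon)\le\varepsilon^{-C}$.*

*In the first three cases, $N(\varepsilon)\le CL^d$. Among semialgebraic problems, every rational $\kappa\ge1$ occurs in* (ii), *and every rational $\kappa>0$ occurs in* (iii). *For each $d\ge1$, the value $\kappa=d$ occurs in* (iii).

In terms of the gap, (ii) and (iii) give respectively
$$\Delta_k=\exp\big(-\exp(k^{1/\kappa+o(1)})\big)\qquad\text{and}\qquad\Delta_k=\exp\big(-k^{1/\kappa+o(1)}\big).$$
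We make no claim about an exact exponent in (iv). The theorem concerns the best possible sets $S$, and it does not address the work needed to find them. Together with Theorem 4.1 below, it shows that fast convergence along a subsequence forces much more.

**COROLLARY 2.2.** *Consider a semianalytic problem with $d\ge1$. If for each $a>0$ we have $\Delta_k\le k^{-a}$ infinitely often, then $\Delta_k\le\exp(-ck^{1/d})$ for all large $k$. If for each $a>0$ we have $\Delta_k\le\exp(-e^{ak})$ infinitely often, then the problem is reducible.*

*Proof.* The first hypothesis excludes (iv), so $N(\varepsilon)\le CL^d$. The second is incompatible with the lower bound in Theorem 4.1. □

Thus, when $Y$ is an interval, the gap is either bounded below by a power of $1/k$ or decays at least geometrically.

The quadratic of [10, § 2] shows three of the four types. On $[-1,1]^2$, let
$$f(x,y)=\beta x^2+2xy-y^2=(1+\beta)x^2-(y-x)^2.$$
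We have (i) for $\beta\ge0$, (iii) with $\kappa=1$ for $-1<\beta<0$, and (iv) for $\beta=-1$.

The cost $(y-x^2)(x-y)$ on $[0,\frac12]^2$ gives (ii) with $\kappa=1$. Here $\rho^*=0$, and $g$ vanishes exactly when $x^2\le y\le x$. So the problem is irreducible, while (2.1) is achieved with $0$ and the first $O(\log L)$ of the points $2^{-2^j}$.

The theorem fails for $C^\infty$ costs. For $f=-\exp(-\log^2|x-y|)$ on $[0,\frac12]^2$, the count $N(\varepsilon)$ has order $\exp\sqrt L$.

## 3. Monomial charts

*Definable* will mean definable in the real field with restricted analytic functions. The sets $X,Y$ and the function $g$ of a semianalytic problem are definable. We use the following facts from [9].

- First-order formulas in definable sets define definable sets.
- A definable family of nonempty sets has a definable selection.
- The members of a definable family of subsets of $R$ have a bounded number of components.
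- A positive definable function of $t$ is asymptotic to $ct^a$ as $t\downarrow0$, with $a$ rational.
- A continuous definable function on a compact set is Hölder continuous.

Boldface letters denote points in elementary extensions of this structure. Given a total order $\prec$ on $Q^r$ compatible with addition, let $H$ be the field of real series
$$\sum_{\alpha\in Q^r}a_\alpha\mathbf b^\alpha,\qquad\mathbf b=(\mathbf b_1,\dots,\mathbf b_r),$$
with well-ordered support. A series has the sign of its first nonzero coefficient, so $\mathbf b^\alpha$ is infinitesimal exactly when $\alpha\succ0$. The next two statements are due to van den Dries, Macintyre and Marker [8, §§ 2–3].

**(H1)** With analytic functions evaluated by their Taylor series, $H$ is an elementary extension of $R$. The series with exponents in a given subspace of $Q^r$ form an elementary substructure.

**(H2)** Let $\mathbf w$ be a point of a $k$-dimensional definable set in any elementary extension. The structure generated by $\mathbf w$ embeds elementarily in some $H$ with $r\le k$. A prescribed positive infinitesimal of that structure can be sent to $\mathbf b_1$.

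We also use the compactness theorem of logic and a consequence of o-minimality.

**(H3)** If a collection of definable sets covers a definable set in every elementary extension, then a finite subcollection covers it.

**(H4)** In a proper elementary extension, a first-order property with parameters that holds for every positive infinite element holds for all large real numbers.

For a positive vector $w$, write $\operatorname{Log}w=(-\log w_i)_i$. A *sector* is a definable set of the form
$$\{b\in(0,\infty)^r:\ \beta\cdot\operatorname{Log}b\ge R_0\ \text{ for all }\beta\in\mathcal B\},$$
where $R_0\ge0$ and $\mathcal B$ is a finite set of exponents $\beta\succ0$. Its *cone* is
$$K=\{\lambda\in R^r:\beta\cdot\lambda\ge0\text{ for all }\beta\in\mathcal B\}.$$
Every sector contains $\mathbf b$. No nontrivial nonnegative rational combination of $\mathcal B$ vanishes, so Gordan's theorem gives $\lambda^0\in Q^r$ with $\beta\cdot\lambda^0\ge1$ for all $\beta\in\mathcal B$. The image of the sector under $\operatorname{Log}$ therefore lies between $K+R_0\lambda^0$ and $K$.

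**LEMMA 3.1.** *A definable set that contains $\mathbf b$ contains a sector.*

*Proof.* A finite intersection of sectors contains a sector. By (H3), it suffices to show that any $\mathbf b'$ lying in all sectors belongs to the same definable sets as $\mathbf b$.

Suppose this is known for the first $i-1$ coordinates. By (H2), the leading exponents in the structure generated by $\mathbf b_1,\dots,\mathbf b_{i-1}$ form a space of dimension at most $i-1$. Thus each positive value $h(\mathbf b_1,\dots,\mathbf b_{i-1})$ of a definable function is within a real factor of a monomial in these coordinates. The same inequalities hold at $\mathbf b'$. At both points, the comparison of the $i$th coordinate with $h$ is then decided by $\prec$. By o-minimality, these comparisons decide membership in all definable subsets of $R^i$. □

Part (a) of the next lemma is a bounded-distance form of the polyhedrality of logarithmic limit sets [1].

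**LEMMA 3.2.** *Let $G$ be a definable set of positive vectors.*

(a) *If $G$ is nonempty, then $\operatorname{Log}G$ is at finite Hausdorff distance from a finite union of closed convex polyhedral cones, each of dimension at most $\dim G$.*

(b) *Fix $H$ with $r\ge1$, and write the points of $G$ as $(b,w)$ with $b\in R^r$. For each $R_1$ there are a sector and a constant $C$ with the following property. If $b$ is in the sector, $(b',w')\in G$ and $|\operatorname{Log}b-\operatorname{Log}b'|\le R_1$, then $(b,w)\in G$ for some $w$ with $|\operatorname{Log}w-\operatorname{Log}w'|\le C$.*

*Proof.* (a) Take $\mathbf w\in G$ and embed it by (H2), with $r\le\dim G$. For suitable $\alpha_i$ and $C$, the inequalities
$$C^{-1}\le w_i/b^{\alpha_i}\le C\quad\text{for all }i\tag{3.1}$$
hold at $(\mathbf b,\mathbf w)$. By Lemma 3.1, each $b$ in some sector admits a $w\in G$ satisfying (3.1). Let $U$ consist of all $w\in G$ that satisfy (3.1) for some $b$ in this sector. Then $\mathbf w\in U$, and $\operatorname{Log}U$ is at finite distance from the cone $\{(\alpha_i\cdot\lambda)_i:\lambda\in K\}$. By (H3), finitely many such $U$ cover $G$.

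(b) Work in the elementary substructure $F$ generated by $\mathbf b$. If $(\mathbf b,\mathbf w)\in G$ in $F$, then $\mathbf w=h(\mathbf b)$ for a definable $h$. On some sector, $(b,h(b))$ lies in $G$ and satisfies inequalities (3.1). Every $\mathbf b'$ with all $\mathbf b_i'/\mathbf b_i\in[e^{-R_1},e^{R_1}]$ lies in that sector. Consequently, the following statement is true in $F$ for $b=\mathbf b$ and every positive infinite $M$:

> If $(b,w)\in G$ and all $b_i'/b_i\in[e^{-R_1},e^{R_1}]$, then $(b',w')\in G$ for some $w'$ with all $w_i'/w_i\in[1/M,M]$.

By (H4) it is true for some real $M$, and by Lemma 3.1 it then holds for all $b$ in a sector. Increase $R_0$ so that points within logarithmic distance $R_1$ of the new sector lie in the old one. Applying the statement at $b'$ gives (b). □

We now replace the inequality $g(x,y)\le\varepsilon$ by sign conditions on finitely many sums of monomials, uniformly in $y$.

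**LEMMA 3.3.** *Let the problem be semianalytic, and let $(\mathbf x,\boldsymbol\varepsilon)$ be a point of $X\times[0,1]$ in $H$, where $r\ge1$. There are exponents $\alpha_1\prec\dots\prec\alpha_J$ and $\gamma\succ0$, definable functions $c_{ij}:Y\to R$, and a set $\mathcal S\subset\{-1,0,1\}^I$ such that, with*
$$q_i(b,y)=\sum_jc_{ij}(y)b^{\alpha_j},\qquad\bar q_i(b,y)=\sum_j|c_{ij}(y)|b^{\alpha_j}\qquad(1\le i\le I),$$
*the following holds at $(x,\varepsilon,b)=(\mathbf x,\boldsymbol\varepsilon,\mathbf b)$.*

**(P)** *For every $y\in Y$ such that $|q_i|\ge b^\gamma\bar q_i$ for all $i$, we have $g(x,y)\le\varepsilon$ if and only if $(\operatorname{sgn}q_i)_i\in\mathcal S$.*

*Proof.* Let $z_0$ be the constant term of $\mathbf z=(\mathbf x,\boldsymbol\varepsilon)$, and fix a real $y_0\in Y$. Near $(z_0,y_0)$, the inequality $f(x,y)\ge\rho^*-\varepsilon$ is decided by the signs of finitely many analytic functions $p(z,y)$.

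Substitute $\mathbf z$ in the Taylor series of one such $p$. For $\mathbf y$ infinitely close to $y_0$, we obtain
$$p(\mathbf z,\mathbf y)=\sum_{\alpha\in W}c_\alpha(\mathbf y)\mathbf b^\alpha.$$
Here $W$ is the well-ordered monoid generated by the supports of $\mathbf z-z_0$. Only finitely many powers of $\mathbf z-z_0$ contribute to a given exponent, so each $c_\alpha$ is an analytic germ at $y_0$.

The ring of these germs is Noetherian. Hence only finitely many $c_\alpha$ lie outside the ideal generated by their predecessors. Call their exponents $\alpha_j$, and let $q$ be the sum of the corresponding terms. By induction along $W$, every other $c_\alpha$ lies in the ideal generated by the $c_{\alpha_j}$ with $\alpha_j\prec\alpha$.

Since $W$ is well ordered, there is $\gamma\succ0$ such that $\alpha-\alpha_j\succeq2\gamma$ whenever $\alpha\in W$ and $\alpha\succ\alpha_j$. Analytic germs take finite values at $\mathbf y$. So if $\bar q=0$, all terms vanish. Otherwise, the leading exponent of each omitted term is at least that of $\mathbf b^{2\gamma}\bar q$. In both cases,
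$$|p(\mathbf z,\mathbf y)-q(\mathbf b,\mathbf y)|\le\tfrac12\mathbf b^\gamma\bar q(\mathbf b,\mathbf y).$$
By (H4), applied to the reciprocal of the radius, this inequality holds on a ball of real radius about $y_0$. On that ball, $p$ and $q$ have the same sign whenever $|q|\ge\mathbf b^\gamma\bar q$.

By compactness, $Y$ can be partitioned into finitely many definable pieces, each contained in a ball that works for all the relevant $p$. Extend the coefficients by zero outside their piece. Add the indicator functions of the pieces as further $q_i$, with exponent $0$. Finally, merge the lists of exponents and take the least $\gamma$. □

## 4. Reducible problems

Reducibility can be tested on arcs. This criterion is close to results of Andújar Guerrero [2] relating finite transversals, types and curves. We prove it directly and deduce a lower bound.

**THEOREM 4.1.** *A semianalytic problem is irreducible if and only if there is a definable arc $x:(0,1)\to X$ such that, for each $y\in Y$,*
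$$f(x(t),y)<\rho^*\quad\text{for all sufficiently small }t.\tag{4.1}$$
*In that case, $N(\varepsilon)\ge c\log\log(1/\varepsilon)$.*

*Proof.* Given such an arc, no finite set preserves the value $\rho^*$.

Conversely, suppose the problem is irreducible. Then no finite number of the sets $\{x:g(x,y)=0\}$ cover $X$. By (H3) and (H2), some $H$ contains a point $\mathbf x\in X$ with $g(\mathbf x,y)>0$ for all real $y\in Y$. This point is not real, so $r\ge1$. Apply Lemma 3.3 to $(\mathbf x,0)$.

By Lemma 3.1, each $b$ in some sector admits an $x\in X$ such that $(x,0,b)$ satisfies (P). Include $\gamma$ and all $\alpha_{j+1}-\alpha_j$ in $\mathcal B$. For small $t$, select such a point $x(t)$ definably for $b(t)=(t^{\lambda_i^0})_i$, and extend the arc by a constant.

Fix a real $y$. The hypothesis of (P) holds at $\mathbf b$, and it holds at $b(t)$ for small $t$. At both points, $q_i$ has the sign of the first nonzero $c_{ij}(y)$, or vanishes if there is none. Thus $g(x(t),y)>0$ for small $t$, which is (4.1).

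For the lower bound, fix $t$ and consider, for $0<s\le t$, the compact sets
$$Y_{s,t}=\{y\in Y:g(x(u),y)\le s\text{ for all }u\in[s,t]\}.$$
They decrease as $s\downarrow0$, and their intersection is empty by (4.1). So the supremum of those $s$ for which $Y_{s,t}$ is empty is a positive definable function of $t$. It follows that $Y_{t^k,t}$ is empty for all $t\le t_0$, for some $k\ge2$ and $t_0<1$.

Put $t_{i+1}=t_i^k$. If $t_{i+1}\ge\varepsilon$, no component of $\{u:g(x(u),y)\le\varepsilon\}$ contains both $t_i$ and $t_{i+1}$. The number of components is bounded independently of $y$ and $\varepsilon$. Hence each $y$ in (2.1) accounts for a bounded number of the points $x(t_i)$ with $t_i\ge\varepsilon$. There are at least $c\log\log(1/\varepsilon)$ such indices $i$. □

## 5. Polyhedral problems

A problem is *polyhedral* if $X$ and $Y$ are convex polytopes and $f=-g$, where $g\ge0$ is continuous and piecewise affine, with finitely many pieces, and $\min_yg(x,y)=0$ on $X$. Such a problem is semianalytic.

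**THEOREM 5.1.** *For a polyhedral problem there is a rational $\kappa\ge0$ such that*
$$c\,\varepsilon^{-\kappa}\le N(\varepsilon)\le C\varepsilon^{-\kappa}L^C.$$

*Proof.* Let $Z=X\times[0,1]$, and say that $y$ *covers* $z=(x,\varepsilon)$ if $g(x,y)\le\varepsilon$. The pairs $(z,y)$ with this property form a finite union of polytopes $P$. Triangulate $Z$ so that the projection of every face of every $P$ is a union of closed simplices.

Fix a relatively open simplex $\Sigma$ not contained in $\{\varepsilon=0\}$, with vertices $z_0,\dots,z_h$. Identify its points with their barycentric coordinates $s$, and let $\varepsilon(s)>0$ be the last coordinate of the point $s$. If the projection of $P$ meets $\Sigma$, then the fibers of $P$ satisfy
$$P(s)=\sum_ks_kP(z_k).\tag{5.1}$$
This identity is familiar from the theory of fiber polytopes [3]. The inclusion $\supset$ follows from convexity. For the converse, let $y$ be a vertex of $P(s)$. The projection is injective on the smallest face of $P$ containing $(s,y)$, and the image of this face contains $\overline\Sigma$. Thus the face contains points $(z_k,y_k)$, and injectivity gives $y=\sum s_ky_k$.

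Choose $c_k$ in the relative interior of $P(z_k)$, and put $V_k=P(z_k)-P(z_k)$. Fix $\eta\in(0,1)$ with $c_k+\eta V_k\subset P(z_k)$ for all $k$. Define
$$D(s)=\Big\{u:\sum u_k=0,\ |u_k|\le s_k\text{ for all }k\Big\},\qquad Q(s)=s+\tfrac12D(s)\subset\Sigma,$$
$$E_P(s)=\Big\{u\in D(s):\sum u_kc_k\in\sum s_kV_k\Big\}.$$
The sets $D(s)$ and $E_P(s)$ are convex and symmetric. For $s',s''\in Q(s)$, identity (5.1) has two consequences.

(a) If $P(s')$ and $P(s'')$ have a common point $y$, then $s'-s''\in3E_P(s)$. Indeed, both $y-\sum s_k'c_k$ and $y-\sum s_k''c_k$ lie in $\frac32\sum s_kV_k$.

(b) If $s'-s''\in\frac\eta2E_P(s)$, then $y=\sum s_k'c_k$ lies in $P(s'')$. Indeed, $y-\sum s_k''c_k\in\eta\sum s_k''V_k$.

It follows that the number of points needed to cover $Q(s)$ is within constant factors of
$$\min_P\frac{\operatorname{vol}D(s)}{\operatorname{vol}E_P(s)},\tag{5.2}$$
where volumes are $h$-dimensional. The lower bound comes from (a). For the upper bound, take a maximal family of disjoint translates of $\frac\eta4E_P(s)$ centered in $Q(s)$. They lie in $s+D(s)$, and (b) applies to their centers. The quantity (5.2) is finite, because $N(\varepsilon(s)/2)$ points cover $Q(s)$.

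The volume of a symmetric compact convex set in $R^h$ is comparable to the largest determinant of $h$ of its points. Hence (5.2) is comparable to a semialgebraic function $\tau(s)\ge1$. Let $T(\varepsilon)$ be the supremum of $\tau(s)$ over all $\Sigma$ and all $s$ with $\varepsilon(s)\ge\varepsilon$. Then
$$1\le T(2\varepsilon)\le CN(\varepsilon).$$
Since $T$ is semialgebraic, $T(\varepsilon)\sim c\varepsilon^{-\kappa}$ for a rational $\kappa\ge0$. This proves the lower bound.

Given $x\in X$, the point $(x,\varepsilon/2)$ lies in some $\Sigma$. Move it a small multiple of $\varepsilon$ of the way toward the barycenter. The new point $(x',\varepsilon')$ satisfies
$$s_k\ge c\varepsilon\ \text{ for all }k,\qquad\varepsilon/4\le\varepsilon'\le3\varepsilon/4,\qquad\max_y|g(x,y)-g(x',y)|\le\varepsilon/4.$$
So it suffices to cover the new points. Group them according to $\Sigma$ and the integer parts of the numbers $\log_{3/2}s_k$. There are $O(L^C)$ groups, and each group lies in $Q(s)$ for any of its members $s$. Therefore $N(\varepsilon)\le CL^CT(\varepsilon/4)$. □

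## 6. General problems

We use maximum norms and Hoffman's bound [11]: for each matrix $A$ there is $C$ such that, whenever $Au\le h$ is consistent, every $u$ is within distance $C|(Au-h)_+|$ of a solution.

**THEOREM 6.1.** *Suppose that the problem is semianalytic and that*
$$\liminf_{\varepsilon\downarrow0}L^{-1}\log N(\varepsilon)=0.\tag{6.1}$$
*Then $N(\varepsilon)\le CL^d$. Moreover, there are finitely many polyhedral problems such that the maximum $N'$ of their counting functions satisfies*
$$c\,N'\Big(\frac{C\log L}{L}\Big)\le N(\varepsilon)\le C\,N'\Big(\frac1L\Big).\tag{6.2}$$

*Proof.* **Step 1: a chart.** Let $(\mathbf x,\boldsymbol\varepsilon)$ be a point of $X\times(0,1]$ with $\boldsymbol\varepsilon$ infinitesimal. Embed it by (H2), with $\mathbf b_1=\boldsymbol\varepsilon$. Delete from $\mathbf x$ all terms that are smaller than every power of $\boldsymbol\varepsilon$, and call the result $\mathbf x'$.

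From now on, let $H$ be the series field on the subspace of exponents bounded by multiples of the exponent of $\boldsymbol\varepsilon$. We keep $\mathbf b_1=\boldsymbol\varepsilon$, and we have $1\le r\le\dim X+1$. The distance from $\mathbf x'$ to $X$ belongs to $H$ and is smaller than every power of $\boldsymbol\varepsilon$. It is therefore zero, and $\mathbf x'\in X$. By Hölder continuity, the inequality
$$\max_y|g(x,y)-g(x',y)|\le\varepsilon/2\tag{6.3}$$
holds at $(\mathbf x,\mathbf x',\boldsymbol\varepsilon)$.

Apply Lemma 3.3 to $(\mathbf x',\mathbf b_1/2)$. Say that $x'\in X$ is *attached* to $b$ if $(x',b_1/2,b)$ satisfies (P). By Lemma 3.1, every $b$ in some sector has an attached point. Include in $\mathcal B$ the exponents $\gamma$, $e_1$ and $ke_1\pm e_i$, where the $e_i$ are the unit vectors and $k$ is large. Then $|\lambda|\le k\lambda_1$ on the cone.

**Step 2: a piecewise linear cost.** For $0<\delta\le1$, call $y$ *$\delta$-good for $b$* if
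$$|q_i(b,y)|\ge\delta\bar q_i(b,y)\ \text{ for all }i,\qquad(\operatorname{sgn}q_i(b,y))_i\in\mathcal S.$$
Let $w(y)$ be the vector of the numbers $|c_{ij}(y)|$, with zero entries replaced by $1$, and put $\mu(y)=\operatorname{Log}w(y)$. The set
$$G=\{(b,w(y),\delta):y\text{ is }\delta\text{-good for }b\}$$
is definable. By Lemma 3.2(a), $\operatorname{Log}G$ is at finite distance from a finite union of cones
$$\{(\lambda,\mu,\nu):A_k\lambda+B_k\mu+\nu a_k\le0\}.$$
Define
$$g'(\lambda,\mu)=\min_k|(A_k\lambda+B_k\mu)_+|.$$
If $G$ is empty, put $g'=+\infty$; Step 3 will exclude this case. Otherwise $g'$ is piecewise linear, Lipschitz and positively homogeneous. We have
$$g'(\operatorname{Log}b,\mu(y))\le C(1+\log(1/\delta))\quad\text{if }y\text{ is }\delta\text{-good for }b.\tag{6.4}$$

Conversely, if $g'(\lambda,\mu)\le1$, Hoffman's bound places $(\lambda,\mu,0)$ within a fixed distance $R_1$ of $\operatorname{Log}G$. Shrink the sector according to Lemma 3.2(b). We obtain constants $C_0$ and $\delta_0\in(0,\frac12]$ such that, for $b$ in the sector,
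$$g'(\operatorname{Log}b,\mu)\le1\ \Longrightarrow\ \text{some }y\text{ with }|\mu(y)-\mu|\le C_0\text{ is }2\delta_0\text{-good for }b.\tag{6.5}$$
Shrink the sector once more so that $b^\gamma\le\delta_0$ on it. The sector, its cone $K$ and the vector $\lambda^0$ are now fixed. The set $X'=\{\lambda\in K:\lambda_1\le1\}$ is a polytope.

**Step 3: taking logarithms of a discretization.** Let $S$ satisfy (2.1) with $|S|=N=N(\varepsilon)$, and put $M=\log(2N)$. We claim that, when $M/L$ is sufficiently small,
$$\min_{y\in S}g'(\lambda,\mu(y))\le CM\quad\text{for all }\lambda\in\tfrac L2X'.\tag{6.6}$$

Choose $\omega\in Z^r$ so that the numbers $\alpha_j\cdot\omega$ are distinct integers, contained in an interval of integer length $D\ge1$. For $t\in[1,2]$, define $b(t)$ by
$$\operatorname{Log}b(t)=\lambda+C_1M\lambda^0-\omega\log t.$$
Each $q_i(b(t),y)$ is a fixed power of $t$ times a polynomial of degree at most $D$. The sum of the absolute values of its coefficients is comparable to $\bar q_i(b(t),y)$. By Lagrange interpolation, among any values of $t$ at mutual distances at least $h$, at most $D$ can satisfy
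$$|q_i(b(t),y)|<ch^D\bar q_i(b(t),y).\tag{6.7}$$

Take $IDN+1$ equally spaced values of $t$. At one of them, $|q_i|\ge\delta\bar q_i$ for all $i$ and all $y\in S$, where $\delta=e^{-C_2M}$ and $C_2$ is independent of $C_1$. Choose $C_1$ so large that $b=b(t)$ lies in the sector and $b^\gamma\le\delta$. For small $M/L$, we also have $b_1/2\ge\varepsilon$.

Let $x'$ be attached to $b$. Some $y\in S$ satisfies $g(x',y)\le\varepsilon\le b_1/2$. By (P), this $y$ is $\delta$-good for $b$. Since $|\operatorname{Log}b-\lambda|\le CM$, inequality (6.4) gives (6.6).

**Step 4: bounding $\mu$.** Choose $C_3$ with $|A_k\lambda|\le C_3$ on $X'$ for all $k$. Suppose that $|(A_k\lambda+B_k\mu)_+|\le1$ for some $\lambda\in X'$. The componentwise maximum $h=\max\{B_k\mu,-C_3\}$ then has norm at most $C_3+1$. The system $B_k\mu'\le h$ is consistent, so by Hoffman's bound it has a solution in a fixed cube $Y'$. This solution satisfies
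$$(A_k\lambda+B_k\mu')_+\le(A_k\lambda+B_k\mu)_+\quad\text{for every }\lambda\in X'.$$
Thus, at any accuracy at most $1$, a point $\mu$ can be replaced by boundedly many points of $Y'$.

Divide (6.6) by $L/2$ and make this replacement. By (6.1), $M/L$ takes arbitrarily small values. Hence
$$\min_{\mu\in Y'}g'(\lambda,\mu)=0\quad\text{for every }\lambda\in X'.\tag{6.8}$$
So $(X',Y',-g')$ is a polyhedral problem. Whenever $M/L$ is small, its counting function satisfies
$$N'(CM/L)\le CN(\varepsilon).\tag{6.9}$$

**Step 5: returning to the original problem.** Let $U$ be the set of $(x,\varepsilon)$ for which (6.3) holds with some $x'$ attached to a point $b$ of the sector with $b_1=\varepsilon$. This set is definable and contains $(\mathbf x,\boldsymbol\varepsilon)$. By (H3), finitely many sets $U$, arising from different points in Step 1, cover $X\times(0,1]$ together with one set $X\times[\varepsilon_0,1]$. We may therefore treat each $U$ separately.

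Partition $Y$ into classes according to the signs of the $c_{ij}(y)$ and the cell of a fixed fine grid that contains $\mu(y)$. Choose the mesh so that any $y,y'$ in one class satisfy
$$|c_{ij}(y')-c_{ij}(y)|\le\tfrac12\delta_0|c_{ij}(y)|\quad\text{for all }i,j.$$
If $y$ is $2\delta_0$-good for $b$, then its whole class is $\delta_0$-good for $b$.

Let $S'\subset Y'$ achieve accuracy $1/L$ for $g'$ on the slice $X'\cap\{\lambda_1=1\}$. Form a set $S$ by taking one representative from each class that contains a $y$ with $\mu(y)$ within $C_0$ of $LS'$. Then $|S|\le C|S'|$.

Let $(x,\varepsilon)\in U$, with corresponding $b$ and $x'$. The point $L^{-1}\operatorname{Log}b$ lies in the slice, so $g'(\operatorname{Log}b,\mu)\le1$ for some $\mu\in LS'$. By (6.5), some $y\in S$ is $\delta_0$-good for $b$. Property (P) gives $g(x',y)\le\varepsilon/2$, and (6.3) gives $g(x,y)\le\varepsilon$. This proves the upper bound in (6.2).

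The slice has dimension at most $\dim X$, and $g'$ is Lipschitz. By (6.8), we can therefore take $|S'|\le CL^{\dim X}$. Also, every class used contains a $y$ with $|\mu(y)|\le CL$. Lemma 3.2(a), applied to $w(Y)$, shows that there are $O(L^{\dim Y})$ such classes. Hence $N(\varepsilon)\le CL^d$. In particular $M\le C\log L$, and (6.9) gives the lower bound in (6.2). □

*Proof of the classification in Theorem* 2.1. The four cases are mutually exclusive. Hölder continuity gives $N(\varepsilon)\le\varepsilon^{-C}$, so (iv) holds if (6.1) fails.

Suppose that (6.1) holds. Theorem 6.1 gives $N(\varepsilon)\le CL^d$ and finitely many polyhedral problems. Let $\kappa$ be the largest of their exponents in Theorem 5.1. By (6.2),
$$\log N(\varepsilon)=\kappa\log L+O(\log\log L).\tag{6.10}$$
If $\kappa>0$, this is (iii).

If $\kappa=0$, each of the polyhedral problems itself satisfies (6.1). Applying (6.10) to each of them gives a rational $\kappa'\ge0$ with
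$$\log N'(\delta)=\kappa'\log\log(1/\delta)+O(\log\log\log(1/\delta)).$$
Substitution in (6.2) yields
$$\log N(\varepsilon)=\kappa'\log\log L+O(\log\log\log L).$$
By Theorem 4.1, either the problem is reducible or $\kappa'\ge1$. □

The proof also provides a test for case (iv), parallel to Theorem 4.1.

**PROPOSITION 6.2.** *A semianalytic problem is of type* (iv) *if and only if there is a definable map $x:(0,1)\times[1,2]\to X$ for which*
$$\ell(\varepsilon)=\sup_{y\in Y}\operatorname{length}\{t:g(x(\varepsilon,t),y)\le\varepsilon\}$$
*tends to zero with $\varepsilon$.*

*Proof.* The function $\ell$ is definable, and $N(\varepsilon)\ell(\varepsilon)\ge1$. If $\ell$ tends to zero, then $\ell(\varepsilon)\le\varepsilon^c$, and (iv) follows.

Suppose that no such map exists. Steps 1 and 2 above do not use (6.1), and the bound $N(\varepsilon)\le CL^d$ in Step 5 needs only (6.8). To verify (6.8), take a rational $\lambda$ with $\lambda_1<1$ and $\beta\cdot\lambda>0$ for all $\beta\in\mathcal B$. For small $\varepsilon$, select $x(\varepsilon,t)$ definably, attached to the point $b$ with $\operatorname{Log}b=L\lambda-\omega\log t$.

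By assumption, $\ell(\varepsilon)\ge c$. Thus some $y$ satisfies $g(x(\varepsilon,t),y)\le\varepsilon\le b_1/2$ at $ID+1$ values of $t$ whose mutual distances are bounded below. By (6.7) and (P), $y$ is $\delta$-good at one of them, with $\delta$ independent of $\varepsilon$. Then (6.4) gives $g'(\lambda,\mu(y)/L)\le C/L$. The replacement in Step 4 proves (6.8) at $\lambda$, and such $\lambda$ are dense in $X'$. □

## 7. Admissible exponents

It remains to prove the last two assertions of Theorem 2.1. In both constructions, $X$ is a polytope, $Y$ is a disjoint union of cubes indexed by $k=1,\dots,q$, and $f=-g$. The function $g\ge0$ is continuous and semialgebraic, and $\min_yg(x,y)=0$ on $X$.

**PROPOSITION 7.1.** *For all positive integers $p,q$, there is a semialgebraic problem of type* (iii) *with $\kappa=p/q$ and $d=p$.*

*Proof.* A point of $X$ consists of numbers $1=a_0\ge a_1\ge\dots\ge a_q\ge0$ and vectors $u_k\in[a_k,1]^p$, $1\le k\le q$. For $y=(k,w)$ with $w\in[0,1]^p$, put
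$$g(x,y)=\max_i\{0,\ a_{k-1}u_{ki}-2w_i,\ w_i-u_{ki}\}.$$
Write $\sigma(u)=\log_2(1/u)$, $\Lambda=1+\sigma(\varepsilon)$ and $d_k=1+\sigma(a_k)$. For positive coordinates, $g=0$ exactly when
$$0\le\sigma(w_i)-\sigma(u_{ki})\le d_{k-1}\quad\text{for all }i.$$

For the upper bound, raise to $\varepsilon$ every coordinate of $x$ that is smaller than $\varepsilon$. This changes $g$ by at most $2\varepsilon$. Now $1=d_0\le\dots\le d_q\le\Lambda$, so $d_k\le\Lambda^{1/q}d_{k-1}$ for some $k$. Let $D$ be the largest power of two not exceeding $d_{k-1}$. We can achieve $g=0$ with each $\sigma(w_i)$ a multiple of $D$ in $[0,4D\Lambda^{1/q}]$. Summing over $k$ and $D$ gives
$$N(2\varepsilon)\le C\Lambda^{p/q}\log\Lambda.$$

For the lower bound, fix $\sigma(a_k)=\Lambda^{k/q}/4$ for $k\ge1$, and choose the $\sigma(u_{ki})$ independently and uniformly in $[0,\sigma(a_k)]$. Then $a_{k-1}u_{ki}\ge2\varepsilon$, so $g\le\varepsilon$ implies $a_{k-1}u_{ki}/4\le w_i\le2u_{ki}$ for all $i$. For a fixed $y$, this event has probability at most $C\Lambda^{-p/q}$. Hence $N(\varepsilon)\ge c\Lambda^{p/q}$. □

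**PROPOSITION 7.2.** *For each rational $\theta\ge0$, there is a semialgebraic problem of type* (ii) *with $\kappa=1+\theta$.*

*Proof.* Starting from $1$, iterate the map $t\mapsto\lceil\theta/t\rceil t-\theta$, as in the Engel expansion. The iterates are nonnegative, decrease strictly and have a common denominator, so they reach $0$. In reverse order, they give numbers $0=t_0<\dots<t_q=1$ and integers $p_k\ge0$ with
$$p_kt_k-t_{k-1}=\theta.\tag{7.1}$$

A point of $X$ consists of nested intervals $J_0\subset\dots\subset J_q\subset[0,\frac12]$, where $J_k=[a_k,a_k']$ and $a_0=a_0'$, together with vectors $u_k\in J_k^{p_k}$, $1\le k\le q$. For $y=(k,w_0,\dots,w_{p_k})$ with all $w_i\in[0,\frac12]$, put
$$g(x,y)=\max\{0,\ a_{k-1}^2-w_0,\ w_0^2-a_{k-1}',\ u_{ki}^2-w_i,\ w_i^2-u_{ki}\ \ (1\le i\le p_k)\}.$$
Write $\sigma(u)=\log_2\log_2(1/u)$ and $\Lambda=1+\sigma(\varepsilon)$. For positive coordinates, $g=0$ exactly when $\sigma(w_0)$ is within $1$ of $\sigma(J_{k-1})$ and each other $\sigma(w_i)$ is within $1$ of $\sigma(u_{ki})$.

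Raise the small coordinates of $x$ to $\varepsilon$, which changes $g$ by at most $\varepsilon$. Let $d_k=1+\operatorname{length}\sigma(J_k)$, so that $d_0=1$ and $d_q\le\Lambda$. For some $k$ we have $d_k^{p_k}\le\Lambda^\theta d_{k-1}$. This is immediate if $\theta=0$. If $\theta>0$ and it failed for all $k$, then (7.1) would give $d_k>\Lambda^{t_k}$ for all $k\ge1$, which is false at $k=q$.

Let $D$ be the largest power of two not exceeding $d_{k-1}$. We can achieve $g=0$ with $\sigma(w_0)$ a multiple of $D$ in $[0,\Lambda]$ and the other $\sigma(w_i)$ integers within $2d_k$ of it. Since $d_k^{p_k}\le2\Lambda^\theta D$, there are at most $C(\Lambda/D)\Lambda^\theta D$ such choices for given $k$ and $D$. Thus
$$N(\varepsilon)\le C\Lambda^{1+\theta}\log\Lambda.$$

For the lower bound, choose $s$ uniformly in $[0,\Lambda/4]$. Set $\sigma(J_0)=\{s\}$ and $\sigma(J_k)=[s,s+\Lambda^{t_k}/4]$ for $k\ge1$. Given $s$, choose the $\sigma(u_{ki})$ independently and uniformly in $\sigma(J_k)$. For small $\varepsilon$, every coordinate of $x$ has square at least $2\varepsilon$. Hence $g\le\varepsilon$ forces the distances in the description of $g=0$ to be at most $2$. For a fixed $y$, this event has probability at most
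$$C\Lambda^{t_{k-1}-1}\Lambda^{-p_kt_k}=C\Lambda^{-1-\theta}.$$
Therefore $N(\varepsilon)\ge c\Lambda^{1+\theta}$. This also completes the proof of Theorem 2.1. □
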